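\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{cor}{Corollary}[thm]

\newcommand{\sS}{\mathcal{S}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\HH}{\overline{\overline{H}}(\boldsymbol{\Xi})}

\begin{document}

\title{Compound Channels with Additive Noise over a Finite Group: Feedback Never Increases the Capacity If and Only If the Group Is Perfect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compound channel whose output is the product of the input and the noise in a finite group $G$ is studied. The noise may have any memory; its law ranges over an arbitrary set and is known to the receiver only. There is no cost constraint and no shared randomness, the encoder may randomize privately, and the error is averaged over messages. Let $C^*$ be $\log|G|$ minus the compound sup-entropy rate of the noise, and let $A$ be the largest abelian quotient of $G$. The feedback capacity is $C^*$. It is shown that deterministic codes without feedback achieve $C^*$ whenever $C^*>\frac12\log|A|$, while at or below this threshold the capacity without feedback can be zero. Hence the largest feedback gain is exactly $\frac12\log|A|$, and it vanishes if and only if $G$ is perfect. In particular, the formula stated by Loyka and Charalambous for modulo-$M$ noise without feedback does not hold for all uncertainty sets.

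The main step is to determine, up to the boundary, the pairs $(R,h)$ for which $G^n$ contains a set $\sC$ of rate $R>0$ with $|\sC E|=(1-o(1))|\sC||E|$ for every set $E$ of size at most $e^{nh}$. It is also shown that, if the noise is uniformly information-stable, a randomized encoder achieves $C^*$ without feedback over every finite group, although deterministic encoders may fail to.
\end{abstract}

\section{Introduction}

The noise on a link may be neither stationary nor ergodic, and its statistics are often unavailable to the transmitter. For modulo-$M$ additive noise with a single known law, the capacity is $\log M$ minus the sup-entropy rate of the noise \cite{VH}, with or without feedback \cite{Alajaji}. The uniform input is optimal whatever the noise. This suggests that the transmitter needs only a bound on the noise entropy, so that one codebook should serve all noises obeying the bound. Building on their general formula \cite{LC-gen}, Loyka and Charalambous \cite{LC} stated a theorem to this effect, for an arbitrary uncertainty set and full channel state information (CSI) at the receiver. They concluded that feedback does not increase the compound capacity.

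The difficulty is in the order of quantifiers. A random codebook is likely to be good for each noise, but there are doubly exponentially many noises, and one of them is uniform on the codebook itself. If the alphabet is commutative, the receiver then sees the sum of two codewords and cannot tell which one was sent. This is the symmetrization known from arbitrarily varying channels \cite{BBT}\cite{CN}\cite{LN}. One is thus led to ask when a universal codebook exists at all.

The usual remedy is a union bound over states, using doubly exponential concentration \cite{CN}\cite{Langberg}. For the class of all noises of entropy rate $h$, it needs a code rate above $h$, and so it stops at $h=\frac12\log M$. Cheraghchi \cite{Cheraghchi} used lossless condensers to obtain small ensembles of codes, most of which are good for any given additive noise; the terminals still have to agree on a member. Guruswami and Smith \cite{GS} avoid shared randomness for noise of bounded Hamming weight. In combinatorial terms, a universal codebook is a lossless expander that is also a Cayley graph of a prescribed group. The constructions of lossless expanders in \cite{CRVW}\cite{GUV}\cite{HLMRZ} are not of this form, and eigenvalue bounds alone certify only half of the required expansion \cite{Kahale}.

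In this paper, we settle the question for every finite group $G$, abelian or not. We show that symmetrization in the abelian quotient $A=G/[G,G]$ is the only obstacle besides the packing bound. For each $h<\log|G|-\frac12\log|A|$ and each rate below $\log|G|-h$, one deterministic codebook of at least that rate is reliable for all noises of entropy rate at most $h$. For larger $h$, even a randomized encoder cannot convey 32 messages reliably over all such noises. Consequently, the largest feedback gain over all compound noises is $\frac12\log|A|$. The no-gain statement of \cite{LC} is therefore true in full generality exactly for perfect groups, such as the alternating group $A_5$. To our knowledge, no universal codebook was previously known for any group when $h>\frac12\log|G|$.

The code has two parts. We first construct a constant number of codebooks, most of which are good for any given noise. We then let each codebook identify itself, by making the output on most positions invariant under a small subgroup chosen for that codebook. Noise cannot destroy such a symmetry. Any two of these subgroups generate all commutators, so an output of low entropy cannot have both symmetries.

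Next, we show that information stability offers a second way around the obstacle, which also works for modulo-$M$ noise. If the noise is uniformly information-stable, a randomized encoder can identify its codebook by the amount of randomness it uses, and the threshold disappears.

Section II gives the model. Section III states the results without feedback, and Section IV constructs the codes. Feedback is treated in Section V and information stability in Section VI. Section VII contains examples. The longer proofs are in the Appendix.

\section{Channel Model}

Let $G$ be a finite group of order $M\ge2$, written multiplicatively. Let $G'=[G,G]$ be its commutator subgroup and $A=G/G'$. The group is \emph{perfect} if $G'=G$. The channel is
\begin{align}
\label{eq.model}
y_i=x_i\,\xi_i,\qquad i=1,\dots,n.
\end{align}
The noise $\Xi_s^n$ has an arbitrary law $p_s$ on $G^n$, where the state $s$ belongs to an arbitrary set $\sS$. The laws for different blocklengths need not be related, and the noise is independent of the message and of the encoder's randomness. There is no cost constraint.

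For $G=\mathbb{Z}_M$, this is the model of \cite{LC} without intersymbol interference. A causal one-to-one interference map that does not depend on $s$ can be undone by the encoder. State-dependent maps, which \cite{LC} also allows, are not considered here.

The message is uniform on $N$ values. The decoder may depend on $s$, and the encoder may not. A rate $R$ is achievable if $\liminf n^{-1}\log N\ge R$ for a sequence of codes whose average error probability tends to zero uniformly in $s$. We distinguish three capacities,
\begin{align}
C_d\le C_{NFB}\le C_{FB}.
\end{align}
The first is for deterministic encoders without feedback. The second allows private randomness at the encoder. The third also allows $x_i$ to depend on $y^{i-1}$. The terminals share no randomness in advance.

Following \cite{LC}, define the compound sup-entropy rate
\begin{align}
\label{eq.H}
\HH=\inf\Big\{h:\ \lim_{n\to\infty}\sup_s\Pr\{-n^{-1}\log p_s(\Xi_s^n)\ge h\}=0\Big\},
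\end{align}
and put $C^*=\log M-\HH$.

Call a law on $G^n$ an \emph{$h$-law} if its support has at most $e^{nh}$ points. If $h>\HH$, the set $\{\xi:p_s(\xi)>e^{-nh}\}$ has at most $e^{nh}$ points and its probability tends to one uniformly in $s$. Hence a code that is reliable for all $h$-laws is reliable for the compound channel.

\textit{Notations}: Logarithms are natural, and $[N]=\{1,\dots,N\}$. Words are multiplied coordinatewise, and $\sC E=\{ce:c\in\sC,\ e\in E\}$. The restriction of a word $z$ to an index set $T$ is $z_T$, and $\bar z$ is its coordinatewise image in $A$.

\section{Capacity without Feedback}

We begin by translating the coding problem into one about product sets.

\begin{lemma}
\label{lem.layer}
Consider a deterministic code with $N$ messages and codeword set $\sC$, a noise law $Q$, and the sets $E_t=\{\xi:Q(\xi)>t\}$. The maximum-likelihood (ML) decoder is correct with probability
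\begin{align}
\frac1N\int_0^\infty|\sC E_t|\,dt,\qquad\text{where }\int_0^\infty|E_t|\,dt=1.
\end{align}
If $Q$ is uniform on $E$, this probability is $|\sC E|/(N|E|)$.
\end{lemma}
\begin{proof}
The probability is $N^{-1}\sum_y\max_{c\in\sC}Q(c^{-1}y)$, and the maximum exceeds $t$ exactly when $y\in\sC E_t$.
\end{proof}

\begin{defn}
A sequence of sets $\sC_n\subseteq G^n$ is \emph{$(R,h)$-universal} if $n^{-1}\log|\sC_n|\to R$ and
\begin{align}
\min_{E\subseteq G^n:\ 1\le|E|\le e^{nh}}\ \frac{|\sC_nE|}{|\sC_n||E|}\ \longrightarrow\ 1.
\end{align}
\end{defn}

By Lemma \ref{lem.layer}, this says that the error probability of $\sC_n$ vanishes uniformly over all $h$-laws. Our main result is the following.

\begin{thm}
\label{thm.main}
Let $G$ be a finite group, $R>0$, $h\ge0$, and
\begin{align}
h^*(R)=\min\{\log|G|-R,\ \log|G'|+R\}.
\end{align}
(a) If $h<h^*(R)$, an $(R,h)$-universal sequence exists.\\
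(b) If $h>h^*(R)$, no such sequence exists.
\end{thm}
\begin{proof}
Part (a) is proved in Section IV. For (b), let $\sC=\sC_n$ have rate tending to $R$. If $h>\log M-R$, take any $E$ of size $\min\{\lfloor e^{nh}\rfloor,M^n\}$. Then $|\sC E|\le M^n=o(|\sC||E|)$.

If $h>\log|G'|+R$, take $E=\sC\,(G')^n$, which has at most $e^{nh}$ points for large $n$. Let $b\le|\sC|$ be the size of the image of $\sC$ in $A^n$. Then $|E|=b|G'|^n$. Since $A$ is abelian, $|\sC E|\le\frac12b(b+1)|G'|^n$, so that
\begin{align}
\label{eq.half}
|\sC E|\le\tfrac12(|\sC|+1)|E|.
\end{align}
Thus the sequence is not universal.
\end{proof}

Private randomness does not overcome the second obstacle.

\begin{lemma}
\label{lem.conv}
Every code without feedback that has $N\ge32$ messages, with or without private randomness, has error probability at least $1/5$ under some noise law supported on at most $33|A|^{n/2}|G'|^n$ points.
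\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\begin{thm}
\label{thm.NFB}
Consider the channel \eqref{eq.model} with receiver CSI.\\
(a) For every compound noise with $C^*>\frac12\log|A|$, one has $C_d=C_{NFB}=C^*$.\\
(b) For every $c\in[0,\frac12\log|A|]$, there is a compound noise with $C^*=c$ and $C_{NFB}=0$.
\end{thm}
\begin{proof}
We first recall the converse $C_{FB}\le C^*$ of \cite{Alajaji}\cite{LC}, which holds over any group. For a fixed message and fixed encoder randomness, the map $\xi^n\mapsto y^n$ is a bijection, even with feedback. Hence
\begin{align}
\Pr\{\text{correct decoding},\ p_s(\Xi^n_s)\le e^{-nh}\}\le M^ne^{-nh}/N.
\end{align}
If $R$ is achievable and $h>\log M-R$, it follows that $h$ satisfies the condition in \eqref{eq.H}. Thus $\HH\le\log M-R$.

For (a), take $R\in(\frac12\log|A|,C^*)$. Then $h^*(R)=\log M-R>\HH$. Apply Theorem \ref{thm.main}(a) with $h\in(\HH,h^*(R))$.

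For (b), put $h=\log M-c$, so that $e^{nh}\ge|A|^{n/2}|G'|^n$. Let $\sS$ consist of all sequences of laws with supports of size at most $33e^{nh}$. Each such law satisfies $\Pr\{p_s(\Xi_s^n)\le e^{-n(h+\eta)}\}\le33e^{-n\eta}$ for $\eta>0$, and the uniform law on $\lceil e^{nh}\rceil$ points is among them. Hence $\HH=h$. Lemma \ref{lem.conv} gives $C_{NFB}=0$.
\end{proof}

\begin{remark}
For $G=\mathbb{Z}_M$, part (b) contradicts the equality $C_{NFB}=C^*$ in \cite[Theorem 2]{LC}, and hence the general formula quoted there as Theorem 1, when these are read for arbitrary uncertainty sets and codes without shared randomness. Part (a) shows that the equality does hold for \eqref{eq.model} when $C^*>\frac12\log M$.
\end{remark}

\begin{remark}
For a universal code, the receiver needs only a set $E$ of size at most $e^{nh}$ that contains the noise. If each law on $E$ has a decoder with error at most $\epsilon$, the minimax theorem gives one randomized decoder with error at most $\epsilon$ for every $\xi\in E$. Taking its most likely decision at most doubles the error.
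\end{remark}

\section{Code Construction}

Fix $R>0$, $h\ge0$, $\gamma>0$ and $\epsilon\in(0,1)$ such that
\begin{align}
\label{eq.A1}
R+h+10\gamma\le\log M.
\end{align}
Put $\delta=\gamma/\log M$, and choose integers $k,L,K$ and a prime $r$ with
\begin{align}
k\ge\frac{120}{\epsilon\delta^2},\qquad L\ge\frac{2k}{\delta},\qquad K=\binom Lk,\qquad r\ge K.
\end{align}
These are constants. The terms $o(1)$ and $O(\cdot)$ below may depend on them, but never on the noise law. We let $n\to\infty$ through multiples of $Lr^2$. For other blocklengths, start from a slightly larger $h$ and pad the codewords with identity symbols, which the decoder ignores.

Divide the positions into $L$ \emph{cells} of equal length. A word is then an element of $\Omega^L$, where $\Omega=G^{n/L}$. Put $q=|\Omega|$, and note that
\begin{align}
\label{eq.q}
q^{2k}\le e^{\gamma n}.
\end{align}
Divide each cell further into \emph{tiles} of $r^2$ positions, and identify each tile with the plane $\mathbb{Z}_r^2$.

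A \emph{label} is a $k$-element set $\sigma\subset[L]$. The cells in $\sigma$ are its control cells, and those in $\sigma^c$ are its data cells. Assign distinct slopes in $\mathbb{Z}_r$ to the $K$ labels. Let $V_\sigma$ be the subgroup of $\Omega^{\sigma^c}$ consisting of the words that are constant, within each tile, on every line with the slope of $\sigma$. All these groups have the same order, which is at most $M^{n/r}\le q$.

The codebook with label $\sigma$ is indexed by the tuples
\[
(\tau,u,v,m)\in[q]\times V_\sigma\times[q^5]\times[N_\sigma],
\]
where $N_\sigma\le e^{n(R+\gamma)}$ will be chosen later. Its codewords are
\begin{align}
\label{eq.code}
x_{\sigma}=d(\tau,u,v),\qquad x_{\sigma^c}=u\,c_{\sigma,\tau}(m).
\end{align}
The \emph{data words} $c_{\sigma,\tau}(m)\in\Omega^{\sigma^c}$ are drawn independently and uniformly, and are then fixed. The triples $(\tau,u,v)$ are regarded as distinct elements of $[q^7]$, and the control code $d:[q^7]\to\Omega^k$ is given by Lemma \ref{lem.control} below.

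The key $\tau$ selects a data code. The factor $u$ creates the symmetry that reveals $\sigma$. The index $v$ keeps the control word random when everything else is fixed. Sending a short key along with the data is an idea from \cite{Ahlswede}, and placing it in hidden control blocks is from \cite{GS}.

\subsection{Decoding when the label is known}

The first lemma shows that $q$ keys suffice for all noises at once.

\begin{lemma}
\label{lem.data}
With probability $1-o(1)$, the data words have the following property. For every label $\sigma$ and every noise law on $\Omega^{\sigma^c}$ with at most $e^{nh}$ support points, the ML error probability of the code $c_{\sigma,\tau}(\cdot)$, averaged over $\tau$, is $o(1)$.
\end{lemma}

The key cannot simply be read from the control cells, since the noise there may be exactly uniform. However, part of that noise can be predicted from the noise in the data cells.

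Fix a nonempty $E\subseteq\Omega^L$ with $|E|\le e^{nh}$, and let $Z$ be uniform on $E$. For $T\subset[L]$, $z\in\Omega^T$ and $\ell\notin T$, define the list
\begin{align}
F_\ell(z)=\bigcup_{T'\subseteq T}\big\{a\in\Omega:\ \Pr\{Z_\ell=a\mid Z_{T'}=z_{T'}\}\ge q^{\delta-1}\big\}.
\end{align}
Terms whose condition has probability zero are omitted. Clearly $|F_\ell(z)|\le2^Lq^{1-\delta}$.

\begin{lemma}
\label{lem.predict}
For every $\xi\in E$, all but a fraction $\epsilon/6$ of the labels $\sigma$ satisfy $\xi_\ell\in F_\ell(\xi_{\sigma^c})$ for at least $\delta k/8$ cells $\ell\in\sigma$.
\end{lemma}

A family of $k$ lists is described by only $kq$ bits. This is few enough for a union bound.

\begin{lemma}
\label{lem.control}
For large $n$, there is a map $d:[q^7]\to\Omega^k$ with the following property. For any sets $F_1,\dots,F_k\subseteq\Omega$ of size at most $2^Lq^{1-\delta}$, at most $4q^2$ indices $\rho$ admit some $\rho'\ne\rho$ such that $d_\ell(\rho')^{-1}d_\ell(\rho)\in F_\ell$ for at least $\delta k/8$ values of $\ell$.
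\end{lemma}

These three lemmas are proved in the Appendix. Together they give the following.

\begin{prop}
\label{prop.known}
Fix data words as in Lemma \ref{lem.data}. Let $\sigma$ be uniform and, given $\sigma$, let $(\tau,u,v,m)$ be uniform. For every $h$-law, a receiver that is told $\sigma$ can recover $(\tau,u,v,m)$ with error probability at most $\epsilon/6+o(1)$.
\end{prop}
\begin{proof}
Form the lists from the support $E$ of the noise law. For each pair $(\tau',u')$, apply to $u'^{-1}y_{\sigma^c}$ the ML decoder of $c_{\sigma,\tau'}$ for the marginal noise law on $\sigma^c$. This gives a decision $\hat m(\tau',u')$ and a noise estimate
\[
\hat\xi(\tau',u')=c_{\sigma,\tau'}(\hat m(\tau',u'))^{-1}\,u'^{-1}y_{\sigma^c}.
\]
Call an index $\rho'$ \emph{plausible} if, for some pair $(\tau',u')$,
\begin{align}
\label{eq.plaus}
d_\ell(\rho')^{-1}y_\ell\in F_\ell(\hat\xi(\tau',u'))\quad\text{for at least $\delta k/8$ cells $\ell\in\sigma$.}
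\end{align}
If exactly one triple $(\hat\tau,\hat u,\hat v)$ is plausible, output it together with $\hat m(\hat\tau,\hat u)$.

Let $\rho=(\tau,u,v)$ be the true triple. By Lemma \ref{lem.data}, $\hat m(\tau,u)=m$ except with probability $o(1)$, and in that case $\hat\xi(\tau,u)=\xi_{\sigma^c}$. Since $\sigma$ is independent of $\xi$, Lemma \ref{lem.predict} then makes $\rho$ plausible, except with a further probability of at most $\epsilon/6$.

To bound false candidates, condition on $(\sigma,\tau,u,m,\xi)$. This fixes $y_{\sigma^c}$, and hence all the lists in \eqref{eq.plaus}, while $v$ remains uniform. The membership in \eqref{eq.plaus} is equivalent to
\[
d_\ell(\rho')^{-1}d_\ell(\rho)\in F_\ell(\hat\xi(\tau',u'))\,\xi_\ell^{-1}.
\]
There are at most $q^2$ pairs $(\tau',u')$. By Lemma \ref{lem.control}, at most $4q^4$ of the $q^5$ values of $v$ make some $\rho'\ne\rho$ plausible.
\end{proof}

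\subsection{Identifying the label}

Non-commutativity enters only through the next lemma.

\begin{lemma}
\label{lem.sym}
There is $\kappa=\kappa(G,r)>0$ with the following property. Let $U$ be a union of tiles. Let $V,V'\le G^U$ be the groups of words that are constant on the lines of two different slopes. Let $P,P'$ be measures on $G^U$ of mass at most one, invariant under left multiplication by $V$ and $V'$, respectively. If a set $B$ occupies at most a fraction $\beta$ of every coset of $(G')^U$, then
\begin{align}
\sum_y\sqrt{P(y)P'(y)}\le\beta^{\kappa}+\sqrt{P(B^c)}.
\end{align}
\end{lemma}

The lemma separates two labels unless the output nearly fills cosets of the commutator subgroup. Essentially, this happens only for the part of the noise that has a small image in the abelian quotient. For that part, the data words themselves separate the labels.

\begin{prop}
\label{prop.label}
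Let $N_\sigma=\lceil e^{nR}\rceil$ for all $\sigma$, and assume, besides \eqref{eq.A1}, that
\begin{align}
\label{eq.A2}
h+10\gamma\le\log|G'|+R.
\end{align}
Let $P_\sigma$ be the output law given the label $\sigma$. With probability $1-o(1)$, the data words are such that, for all $h$-laws and all $\sigma\neq\sigma'$,
\begin{align}
\sum_y\min\{P_\sigma(y),P_{\sigma'}(y)\}=o(1).
\end{align}
\end{prop}

Both statements are proved in the Appendix. We can now complete the main proof.

\begin{proof}[Proof of Theorem \ref{thm.main}(a)]
Conditions \eqref{eq.A1} and \eqref{eq.A2} hold for all small $\gamma$. Fix data words satisfying Lemma \ref{lem.data} and Proposition \ref{prop.label}. Take the whole tuple $(\sigma,\tau,u,v,m)$ as the message, so that the encoder \eqref{eq.code} is deterministic. For large $n$, the number $N$ of messages lies between $e^{nR}$ and $e^{n(R+\gamma)}$.

Since $K$ is constant, Proposition \ref{prop.label} shows that the ML estimate of $\sigma$ is wrong with probability $o(1)$. Follow it by the decoder of Proposition \ref{prop.known}. For large $n$, the total error is at most $\epsilon$ for every $h$-law.

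By Lemma \ref{lem.layer}, the codeword set satisfies $|\sC E|\ge(1-\epsilon)N|E|\ge(1-\epsilon)|\sC||E|$ whenever $|E|\le e^{nh}$. Taking $|E|=1$ also gives $|\sC|\ge(1-\epsilon)N$. Finally, let $\epsilon$ and $\gamma$ tend to zero sufficiently slowly with $n$.
\end{proof}

\section{Capacity with Feedback}

The value $C_{FB}=C^*$ is the one stated in \cite{LC}. Its achievability was derived there from the formula without feedback, so a separate argument is needed. We use the standard device of generating common randomness through the feedback link \cite{AC}.

\begin{thm}
\label{thm.FB}
For the channel \eqref{eq.model} with receiver CSI and private encoder randomness, $C_{FB}=C^*$ for every compound noise. Moreover,
\begin{align}
\max\,(C_{FB}-C_{NFB})=\max\,(C_{FB}-C_d)=\tfrac12\log|G/G'|,
\end{align}
where the maxima are over all compound noises on $G$.
\end{thm}
\begin{proof}
The converse was given in the proof of Theorem \ref{thm.NFB}. Let $0<R<C^*$, and choose $h>\HH$ and $\gamma$ satisfying \eqref{eq.A1}. The transmitter first sends $\lceil\log n\rceil$ independent uniform symbols. The corresponding outputs are uniform, independent of the entire noise sequence, and known to both terminals. From them the terminals compute a label whose law is within $o(1)$ of uniform in total variation. They use the code of Proposition \ref{prop.known}, with $N_\sigma=\lceil e^{nR}\rceil$, on the remaining positions. The error is at most $\epsilon/6+o(1)$ and $\epsilon$ is arbitrary, so $C_{FB}=C^*$.

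If $C^*>\frac12\log|A|$, both gains are zero by Theorem \ref{thm.NFB}(a). Otherwise they are at most $C^*\le\frac12\log|A|$. Theorem \ref{thm.NFB}(b) shows that this bound is attained.
\end{proof}

\begin{cor}
In the setting of Theorem \ref{thm.FB}, $C_{FB}=C_{NFB}$ holds for every compound noise on $G$ if and only if $G$ is perfect. In that case, deterministic codes without feedback achieve $C^*$.
\end{cor}

\section{Impact of Information Stability}

The noise laws in Lemma \ref{lem.conv} need not have a concentrated entropy density. We now show that this freedom is essential.

\begin{defn}
A compound noise is \emph{uniformly information-stable} if there are numbers $h_{s,n}$ such that, for every $\eta>0$,
\begin{align}
\lim_{n\to\infty}\sup_s\Pr\{|-n^{-1}\log p_s(\Xi_s^n)-h_{s,n}|>\eta\}=0.
\end{align}
\end{defn}

\begin{thm}
\label{thm.stable}
Consider the channel \eqref{eq.model} with receiver CSI over any finite group.\\
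(a) If the compound noise is uniformly information-stable, then $C_{NFB}=C_{FB}=C^*$.\\
(b) For every $c\in[0,\frac12\log|A|]$, some uniformly information-stable noise has $C^*=c$ and $C_d=0$.
\end{thm}
\begin{proof}
(a) Let $0<R<C^*$, and choose $h>\HH$ and $\gamma$ satisfying \eqref{eq.A1}. Number the labels $\sigma_1,\dots,\sigma_K$. Put
\[
\eta=\frac{\gamma}{6K},\qquad N=\lceil e^{nR}\rceil,\qquad N_{\sigma_i}=N\lceil e^{3\eta n}\rceil^{i}.
\]
Then $N_{\sigma_i}\le e^{n(R+\gamma)}$ for large $n$. Write $m=(w,j)$, where $w\in[N]$ is the message. The encoder draws $i$, and then $\tau,u,v,j$, privately and uniformly. Let $\sC_i$ be the codeword set with label $\sigma_i$, and let $n_i$ be its number of tuples. Then $n_{i'}\le e^{-3\eta n}n_i$ for $i'<i$.

Given $s$, let $E$ be the set of $\xi$ with $p_s(\xi)>e^{-nh}$ and $|-n^{-1}\log p_s(\xi)-h_{s,n}|\le\eta$. Its probability tends to one uniformly in $s$, so we may replace $p_s$ by its conditional law $Q$ on $E$. This is an $h$-law, and $|E|\max Q\le e^{2\eta n}$.

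The receiver finds the least $i$ with $y\in\sC_iE$ and applies the decoder of Proposition \ref{prop.known} for $\sigma_i$. Suppose the true label is $\sigma_i$. For each $y$, the probability that the output is $y$ and the decoder for $\sigma_i$ is correct is at most $\max Q/n_i$. Hence the probability that this decoder is correct but a smaller index is selected is at most
\[
\sum_{i'<i}n_{i'}|E|\,\frac{\max Q}{n_i}\le Ke^{-\eta n}.
\]
The total error is therefore at most $\epsilon/6+o(1)$, and $\epsilon$ is arbitrary.

(b) Put $h=\log M-c$, and let $\sS$ consist of all sequences of uniform laws on sets of size at most $2e^{nh}$. This noise is uniformly information-stable and has $\HH=h$. Consider a deterministic code with $N\ge2$ messages. If $N\le2|A|^{n/2}$, the uniform law on $\sC(G')^n$ is allowed. By \eqref{eq.half} and Lemma \ref{lem.layer}, the success probability is then at most $3/4$. If $N>2|A|^{n/2}$, a uniform law on $\lceil e^{nh}\rceil$ points gives success probability at most $M^n/(Ne^{nh})\le1/2$.
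\end{proof}

\section{Examples}

\subsection{Example 1}
Let $G=\mathbb{Z}_2$, and let the state range over all sequences of $h$-laws, with $h\le\log2$. The feedback capacity is $\log2-h$. The capacity without feedback is the same for $h<\frac12\log2$, and is zero for $h>\frac12\log2$. If only uniform $h$-laws are allowed, deterministic codes show the same collapse, but randomized encoders achieve $\log2-h$ for every $h$.

\subsection{Example 2}
Take an alphabet of six letters and all noise laws with at most $3^n$ support points, so that $C^*=\log2$. If the letters combine as in $\mathbb{Z}_6$, then $C_{NFB}=0$ by Lemma \ref{lem.conv}, since $\sqrt6<3$. If they combine as in the symmetric group $S_3$, then $|A|=2$ and $C_d=\log2$. More generally, the largest feedback gain over $S_m$ is half a bit for every $m\ge2$.

\subsection{Example 3}
Let $G$ be perfect, e.g. $G=A_5$, and let $\alpha,\alpha'>0$ with $\alpha+\alpha'<1$. Theorem \ref{thm.main} gives a directed Cayley graph of $G^n$, of degree $\Delta=M^{n(\alpha+o(1))}$, in which every set $E$ of at most $M^{n\alpha'}$ vertices has $(1-o(1))\Delta|E|$ out-neighbours. For an abelian group this is impossible as soon as $\alpha'>\alpha$.

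\section{Conclusion}

The existence of one codebook for all additive noises of bounded entropy, with receiver CSI, is governed by the abelian quotient of the alphabet. Above the threshold $\frac12\log|G/G'|$, deterministic codes achieve the feedback capacity. At or below it, the capacity without feedback can vanish, although private randomness restores it for uniformly information-stable noise. We have not determined the capacity of each individual compound noise below the threshold. The codes are not explicit, and no error exponent is claimed.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem.conv}}

We use noise that is uniform on each coset of $(G')^n$. Then $Y$ is uniform on its coset given $\bar Y$ and the message, so the receiver may as well observe $\bar Y=\bar X\bar\Xi$ in the abelian group $\Gamma=A^n$. It suffices to find a bad law for $\bar\Xi$ with at most $33|\Gamma|^{1/2}$ support points.

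Let $W$ be the message and $P$ the law of $\bar X$. Put $B=\{x:P(x)\ge|\Gamma|^{-1/2}\}$, so that $|B|\le|\Gamma|^{1/2}$.

Suppose first that $P(B)\ge1/2$. Let $(W',\bar\Xi)$ be independent of $(W,\bar X)$ and have the law of $(W,\bar X)$ given $\bar X\in B$. Given $\bar X\in B$, the two pairs are independent and identically distributed, and $\bar Y$ is symmetric in them. Under this condition $\Pr\{W=W'\}\le2/N$, so any decoder errs with conditional probability at least $\frac12(1-2/N)$. The overall error is at least $15/64>1/5$.

Suppose now that $P(B)<1/2$. Let the noise law be the empirical law of $D=\lceil32|\Gamma|^{1/2}\rceil$ independent uniform points $e_1,\dots,e_D$ of $\Gamma$. Put $f_w(x)=\Pr\{W=w,\bar X=x\}$ for $x\notin B$, and $f_w(x)=0$ otherwise. Then $\|f_w\|_1\le1/N$ and $\sum_w\|f_w\|_2^2\le|\Gamma|^{-1/2}$.

The probability of decoding correctly with $\bar X\notin B$ is at most $\sum_y\max_wg_w(y)$, where $g_w(y)=D^{-1}\sum_if_w(ye_i^{-1})$. Over the choice of the points,
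\[
\Ex\,g_w(y)^2\le\frac{1}{N^2|\Gamma|^2}+\frac{\|f_w\|_2^2}{D|\Gamma|}.
\]
Therefore
\[
\Ex\sum_y\max_wg_w(y)\le\sum_y\Big(\sum_w\Ex\,g_w(y)^2\Big)^{1/2}\le\Big(\frac1N+\frac{|\Gamma|^{1/2}}D\Big)^{1/2}\le\frac14.
\]
For some choice of the points, the error is thus at least $P(B^c)-1/4\ge1/4$.

\subsection{Proof of Lemma \ref{lem.data}}

We use the trace method, as for random Cayley graphs \cite{AR}. Since $K$ is constant, we may fix $\sigma$ and drop it from the notation. Let $\Gamma=\Omega^{\sigma^c}$ and $N=N_\sigma$. Let $\lambda(g)$ denote left translation by $g$ on the space of real functions on $\Gamma$ with sum zero. Consider the self-adjoint operator
\[
\Theta=\frac1{qN}\sum_{\tau}\sum_{m\ne m'}\lambda(c_\tau(m'))^{-1}\lambda(c_\tau(m)).
\]
Let $\sC_\tau$ be the set of words $c_\tau(m)$. For any nonempty $F\subseteq\Gamma$,
\[
|\sC_\tau F|\ge N|F|-\sum_{m\ne m'}|c_\tau(m)F\cap c_\tau(m')F|.
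\]
With $f=1_F-|F|/|\Gamma|$, we have $|cF\cap c'F|=|F|^2/|\Gamma|+\langle\lambda(c)f,\lambda(c')f\rangle$ and $\|f\|_2^2\le|F|$. Hence
\begin{align}
\label{eq.avg}
\frac1q\sum_\tau\frac{|\sC_\tau F|}{N|F|}\ge1-\frac{N|F|}{|\Gamma|}-\|\Theta\|.
\end{align}
If $|F|\le e^{nh}$, then $N|F|/|\Gamma|\le e^{-8\gamma n}$ by \eqref{eq.A1} and \eqref{eq.q}.

Now expand $\Ex\operatorname{tr}\Theta^{2L}$ as a sum over sequences of $2L$ triples $(\tau,m,m')$. For uniform $c$, both $\lambda(c)$ and $\lambda(c)^{-1}$ have mean zero. So a term vanishes if some pair $(\tau,m)$ occurs exactly once among its $4L$ data words.

In any remaining term, at most $2L$ distinct message indices occur. Since $m\ne m'$, every key that occurs must occur in at least two triples, so at most $L$ distinct keys occur. There are thus $O(q^LN^{2L})$ such terms, and each has trace at most $|\Gamma|=q^{L-k}$ in absolute value. It follows that
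\[
\Ex\|\Theta\|^{2L}\le\Ex\operatorname{tr}\Theta^{2L}=O(q^{-k}).
\]
Thus $\|\Theta\|\to0$ in probability. Apply \eqref{eq.avg} to the level sets of the noise law and use Lemma \ref{lem.layer}.

\subsection{Proof of Lemma \ref{lem.predict}}

The argument combines the chain rule with sampling, in the spirit of \cite{NZ}. Fix $\xi\in E$. Say that $T$ \emph{predicts} a cell $\ell\notin T$ if $\xi_\ell\in F_\ell(\xi_T)$. This property is preserved when $T$ is enlarged without including $\ell$.

Order the cells uniformly at random. Let $T_t$ be the set of the first $t$ cells, and let $\sigma$ be the set of the last $k$. Let $I_t$ indicate that $T_t$ predicts the next cell, for $0\le t<L$.

By \eqref{eq.A1}, $\Pr\{Z=\xi\}=1/|E|\ge q^{-(1-2\delta)L}$. In the chain rule for this probability, each step with $I_t=0$ contributes a factor below $q^{\delta-1}$. The number of such steps is therefore at most $(1-2\delta)L/(1-\delta)\le(1-\delta)L$. Since $k\le\delta L/2$, every ordering satisfies
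\begin{align}
\label{eq.many}
\sum_{t<L-k}I_t\ge\delta L/2.
\end{align}

Let $g_t$ be the fraction of the cells outside $T_t$ that $T_t$ predicts. The variables $I_t-g_t$ are martingale differences of variance at most $1/4$. By Chebyshev's inequality, $\sum_{t<L-k}(I_t-g_t)<\delta L/4$ except with probability $4/(\delta^2L)$. In that case, \eqref{eq.many} gives a time $t<L-k$ with $g_t\ge\delta/4$.

Condition on the history up to the first time $t<L-k$ with $g_t\ge\delta/4$. Then $\sigma$ is a uniform $k$-subset of the remaining cells. The number of its cells predicted by $T_t$ is hypergeometric, with mean at least $\delta k/4$ and variance at most $k/4$. It is below $\delta k/8$ with probability at most $16/(\delta^2k)$. These cells are also predicted by $\sigma^c\supseteq T_t$. The total failure probability is at most $20/(\delta^2k)\le\epsilon/6$.

\subsection{Proof of Lemma \ref{lem.control}}

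Choose the words $d(\rho)$ independently and uniformly, and fix $F_1,\dots,F_k$. Draw an arc from $\rho$ to $\rho'\neq\rho$ when the condition in the lemma holds. For large $n$, each arc is present with probability
\[
p\le2^k(2^Lq^{-\delta})^{\delta k/8}=O(q^{-15}).
\]
Vertex-disjoint arcs are independent. So are arcs with a common head $\rho'$, as one sees by conditioning on $d(\rho')$. The probability that there are $q$ arcs of either kind is thus at most $(q^{14}p)^q$. There are at most $2^{kq}$ families of lists, and $(2^kq^{14}p)^q\to0$. Hence some $d$ has neither configuration for any family.

For this $d$, a maximal set of vertex-disjoint arcs has fewer than $2q$ endpoints, and these meet every arc. The tail of any arc is one of these endpoints or an in-neighbour of one. All in-degrees are below $q$, so there are at most $2q+2q^2\le4q^2$ tails.

\subsection{Proof of Lemma \ref{lem.sym}}

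We use hypercontractivity in the following form \cite[Ch.~10, General Hypercontractivity Theorem]{OD}; see also \cite{AG}. On a product of finite sets of a common size $w$, with the uniform probability measure, let $\mathsf{T}_a$ be the operator that independently keeps each coordinate with probability $a$ and resamples it otherwise. For every $a<1$ there is $p\in(1,2)$, depending only on $a$ and $w$, such that $\|\mathsf{T}_ag\|_2\le\|g\|_p$ for all $g$. By H\"older's inequality, if $g$ is supported on a fraction at most $\beta$ of the space, then
\begin{align}
\label{eq.hyp}
\|\mathsf{T}_ag\|_2\le\beta^{\kappa}\|g\|_2,\qquad\kappa=1/p-1/2>0.
\end{align}
Inequality \eqref{eq.hyp} is unchanged if both norms use counting measure, which we do from now on.

Consider one tile. Let $\Pi,\Pi',\Pi_0$ be the orthogonal projections that average over left multiplication by the two line groups and by $\Lambda=(G')^{r^2}$, respectively. Each point of the tile is the unique intersection of a line of the first slope with a line of the second. Take the word equal to $g$ on the first line and the word equal to $g'$ on the second, both being the identity elsewhere. Their commutator equals $[g,g']$ at the intersection and the identity elsewhere. (This is the use of a commutator as a logical AND, familiar from \cite{Barrington}.) Hence the two line groups generate a group containing $\Lambda$.

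If $\|\Pi'\Pi f\|_2=\|f\|_2$, then $f$ is fixed by both projections, and hence by $\Pi_0$. Since $\Lambda$ is normal, $\Pi_0$ commutes with $\Pi$ and $\Pi'$. By finite dimensionality, $\Pi'\Pi$ has norm at most some $a<1$ on the kernel of $\Pi_0$, and one $a$ serves all pairs of slopes. In the positive semidefinite order,
\[
0\preceq\Pi\Pi'\Pi\preceq\Pi_0+a^2(I-\Pi_0)=\big(aI+(1-a)\Pi_0\big)^2.
\]

Tensor products preserve this order among positive semidefinite operators. Taking the product over the tiles of $U$ gives, for the averaging projections of $V$ and $V'$,
\[
\|\Pi_{V'}\Pi_Vf\|_2\le\|\mathsf{T}_af\|_2.
\]
Here $\mathsf{T}_a$ acts separately on each coset of $(G')^U$, regarded as a product of sets of size $|\Lambda|$.

Finally, put $f=\sqrt P$ and $f'=\sqrt{P'}$. These have norm at most one and are fixed by $\Pi_V$ and $\Pi_{V'}$, respectively. Therefore
\[
\langle f,f'\rangle=\langle\Pi_{V'}\Pi_Vf,f'\rangle\le\|\mathsf{T}_a(f1_B)\|_2+\|f1_{B^c}\|_2\le\beta^\kappa+\sqrt{P(B^c)},
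\]
where \eqref{eq.hyp} was applied on each coset.

\subsection{Proof of Proposition \ref{prop.label}}

Since $K$ is constant, we may fix $\sigma\ne\sigma'$. Let $U$ be the set of positions outside the cells of $\sigma\cup\sigma'$, and put $n'=|U|$. Restricting the output to $U$ can only increase the overlap of the two laws, so we work on $G^U$. By \eqref{eq.q},
\begin{align}
\label{eq.punct}
b^{n'}\ge b^ne^{-\gamma n}\qquad\text{for }b\in\{M,|A|,|G'|\}.
\end{align}
Put
\[
J=q\lceil e^{nR}\rceil,\qquad D=e^{n(h+4\gamma)}/|G'|^n.
\]
Let $a_1,\dots,a_J\in A^U$ be the images of the data words with label $\sigma$. Define $a'_1,\dots,a'_J$ likewise for $\sigma'$. All these words are independent and uniform.

\textit{Step 1: two properties of the data words.} With probability $1-o(1)$, the following hold, and so do their versions with the labels exchanged.
\begin{itemize}
\item[(i)] Every nontrivial character $\chi$ of $A^U$ satisfies $|J^{-1}\sum_i\chi(a_i)|^2\le n^2/J$.
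\item[(ii)] For every $F\subseteq A^U$ with $|F|\le qD$, at most $J/\sqrt n$ indices $i$ satisfy $a_i\in\{a'_1,\dots,a'_J\}F$.
\end{itemize}
By Hoeffding's inequality, (i) fails for a given character with probability at most $4e^{-n^2/4}$. There are at most $M^n$ characters, which proves (i).

For (ii), fix $F$ and condition on the words $a'_j$. The $J$ events are then independent. By \eqref{eq.A1}, \eqref{eq.q} and \eqref{eq.punct}, each has probability at most
\[
JqD/|A|^{n'}\le2q^2e^{n(R+h+5\gamma)}/M^n\le e^{-\gamma n}
\]
for large $n$. More than $J/\sqrt n$ of them occur with probability at most $2^Je^{-\gamma\sqrt nJ}\le e^{-J}$. By \eqref{eq.A2}, $qD\le Je^{-6\gamma n}$. So the number of sets $F$ is at most $(M^n+1)^{qD}=e^{o(J)}$, which proves (ii).

\textit{Step 2: splitting the noise.} Let $Q$ be the marginal on $U$ of an arbitrary $h$-law. Call a coset of $(G')^U$ \emph{heavy} if its $Q$-probability is at least $1/D$. The heavy cosets form a set $F_0\subseteq A^U$ with $|F_0|\le D$. Write $Q=Q_1+Q_2$, where $Q_1$ is the restriction of $Q$ to the heavy cosets.

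The two output laws split accordingly as $P=P_1+P_2$ and $P'=P'_1+P'_2$. Let $V,V'$ be the restrictions of $V_\sigma,V_{\sigma'}$ to $U$. The factor $u$ in \eqref{eq.code} is uniform and independent of $(\tau,m,\xi)$. Hence $P_1,P_2$ are $V$-invariant, and $P'_1,P'_2$ are $V'$-invariant. Pointwise,
\begin{align}
\label{eq.split}
\min\{P,P'\}\le\min\{P_1,P_1'\}+\sqrt{P_2P'}+\sqrt{PP_2'}.
\end{align}

\textit{Step 3: the heavy part.} Under label $\sigma$, the image of the output in $A^U$ is $a_i\bar u\bar\xi$, with $i$ uniform on $[J]$ and independent of $(u,\xi)$. The output can lie in the support of $P'_1$ only if
\[
a_i\in\{a'_1,\dots,a'_J\}\,F,\qquad F=\bar V'F_0(\bar u\bar\xi)^{-1}.
\]
For fixed $(u,\xi)$, the set $F$ has at most $qD$ elements. Property (ii) gives $\sum_y\min\{P_1,P'_1\}\le n^{-1/2}$.

\textit{Step 4: the remaining part.} Let $\bar P_2,\bar Q_2$ be the images of $P_2,Q_2$ in $A^U$. Then $\|\bar Q_2\|_2^2\le1/D$. The measure $\bar P_2$ is the convolution of $\bar Q_2$ with the empirical law of the $a_i$ and the uniform law on $\bar V$. By Parseval's identity and (i),
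\[
\|\bar P_2\|_2^2\le|A|^{-n'}+\frac{n^2}{JD}.
\]

The support $B_0$ of $P_2$ has at most $qJe^{nh}$ points. Call a coset \emph{crowded} if $B_0$ occupies more than a fraction $e^{-\gamma n}$ of it. There are at most $qJe^{n(h+\gamma)}/|G'|^{n'}$ crowded cosets. Let $B$ be $B_0$ with the crowded cosets removed. By the Cauchy--Schwarz inequality, \eqref{eq.A1} and \eqref{eq.punct},
\[
P_2(B^c)^2\le\frac{qJe^{n(h+\gamma)}}{M^{n'}}+\frac{n^2q\,e^{n(h+\gamma)}}{D|G'|^{n'}}\le2q^2e^{-8\gamma n}+n^2q\,e^{-2\gamma n}.
\]
This is $o(1)$ by \eqref{eq.q}. Lemma \ref{lem.sym} with $\beta=e^{-\gamma n}$ now gives $\sum_y\sqrt{P_2P'}=o(1)$. Exchanging the labels gives $\sum_y\sqrt{PP'_2}=o(1)$. None of these bounds depends on $Q$, so \eqref{eq.split} completes the proof.

\end{document}
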